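# Stochastic Threshold Group Testing with a Fixed Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** In stochastic threshold group testing, $d$ of $n$ items are defective. A pool tests negative if it holds at most $l$ defectives and positive if it holds at least $u$. In the gap of width $g=u-l-1$ the outcome is random. The schemes of Chan, Cai, Bakshi, Jaggi and Saligrama also randomize the pools. We ask what the randomness of the gap achieves alone, when one fixed non-adaptive design must work for every defective set.

We assume $n\ge d^5$ and $u\le d/10$, and we ignore factors polynomial in $\ln n$. For a linear gap with $g\ge300\ln n$ and $g\ge\min\{u/2,d^{1/3}\}$, the optimal number of tests is
$$\frac{d^2}{u^2}+\frac{d^{3/2}}{\sqrt u}+d^{4/3}\Big(\frac gu\Big)^{2/3}+\frac{gd}{\sqrt u}.$$
The first two terms are a lower bound for every monotone response whose increments have boundedly many monotone pieces. A linear gap of width about $\min\{u,d^{1/3}\}$ attains this bound, provided that width is at least $300\ln n$. The upper bound uses nested pools and exhaustive maximum-likelihood decoding. The main lower bounds use a plank theorem for probability distributions.

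## I. Introduction

**Classical Group Testing:** A set $\mathcal N$ of $n$ items contains an unknown set $\mathcal D$ of $d$ defectives, and a test reports whether a pool meets $\mathcal D$. Random non-adaptive pools identify a given $\mathcal D$ with high probability using $O(d\log n)$ tests. A single design that works for every $\mathcal D$ needs $d^2$ tests, up to logarithmic factors, when $n$ is large. See the survey [1].

**Threshold Group Testing:** Damaschke [2] introduced the thresholds $l<u$, with arbitrary outcomes between them. For constant thresholds, Cheraghchi [3] gave fixed designs with $O(d^{g+2}\log d\log(n/d))$ tests, which recover $\mathcal D$ up to the ambiguity forced by the gap. For $g=0$ and $u\le d/2$, De Marco et al. [4] proved an upper bound $O(d^2u^{-1/2}\log(n/d))$ and a lower bound $\Omega(\min\{d^2/u^2,n/u\})$.

Kowalski and Pajak [5] considered tests that report the exact number of defectives, capped at $u$. For large $n$ the optimum is then $d^2/u^2+d$, up to logarithmic factors. Chung, Matsumoto and Mazumdar [6] recently proved an $\Omega(d)$ lower bound for splitting systems, in which every $d$-set must be halved exactly by some pool. They point to fixed threshold designs as an application.

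**Stochastic Threshold Group Testing:** Chan et al. [7] made two changes to Damaschke's problem.

**(A) Random outcomes:** A pool with $j$ defectives is positive with probability $f(j)$, independently of all other tests. For $l<j<u$, the *Bernoulli gap* has $f(j)=1/2$ and the *linear gap* has $f(j)=(j-l)/(g+1)$.

**(B) Random designs:** The error probability is also averaged over the choice of pools.

For constant error probability they obtain $O(\sqrt l\,d\ln n)$ non-adaptive tests for the Bernoulli gap and $O(g^2d\ln n)$ for the linear gap. They credit the savings over earlier work to the stochastic measurements. Later work gave faster decoding [8], fewer tests and general monotone responses [9], and sharp constants for particular designs when $g=0$ [10]. All of it keeps (B), or equivalently draws $\mathcal D$ at random.

**Fixed Designs:** We keep (A) and drop (B). This measures how much of the saving is due to the gap. A related distinction was drawn for dilution noise in [11].

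A *response* with upper threshold $u$ is a nondecreasing function $f$ with $f(0)=0$ and $f(j)=1$ for $j\ge u$. Put $\Delta_j=f(j+1)-f(j)$. The response has *$s$ steps* if exactly $s$ of the $\Delta_j$ are nonzero, so $s\le u$. It has *$r$ pieces* if $\{0,\dots,u-1\}$ splits into at most $r$ intervals on each of which $\Delta_j$ is monotone. The linear gap has one piece. The Bernoulli gap has two, as does any response that is convex and then concave.

Let $T^*(f)$ be the least length of a fixed list of pools for which some decoder errs with probability at most $1/3$ for **every** $d$-set $\mathcal D$. The probability is over the outcomes only, and $d$ and $f$ are known.

Throughout, **$d$ exceeds an absolute constant, $n\ge d^5$, and $u\le d/10$.** The letters $c,C$ denote positive absolute constants, and $\tilde\Theta$ hides factors polynomial in $\ln n$. Define
$$\Psi=\frac{d^{3/2}}{\sqrt u}+d^{4/3}\Big(\frac gu\Big)^{2/3}+\frac{gd}{\sqrt u},\qquad \Phi=\frac{d^2}{g^{3/2}\sqrt u}+\Psi .$$

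**Theorem 1 (Fixed design for the linear gap).** *For a linear gap with $g\ge300\ln n$, there is a fixed design with $O(\Phi\,(\ln n)^{3/2}\ln d)$ tests for which maximum-likelihood decoding errs with probability at most $1/n$ for every $\mathcal D$.*

**Theorem 2 (Lower bounds for general responses).** *If $f$ has $s$ steps and $r$ pieces, then*
$$\text{(a)}\ \ T^*(f)\ge\frac{c\,d^2}{s\,u\ln d},\qquad\qquad\text{(b)}\ \ T^*(f)\ge\frac{c\,d^{3/2}}{r\sqrt u\,\ln^4d}.$$

**Theorem 3 (Lower bound for the linear gap).** *For a linear gap with $g\ge1$,*
$$T^*(f)\ge\frac{c}{\ln^4d}\Big(\frac{d^2}{ug}+\Psi\Big).$$

**Corollary 4 (Matching bounds).**

*(i) A linear gap with $g\ge300\ln n$ and $g\ge\min\{u/2,d^{1/3}\}$ has $T^*=\tilde\Theta(d^2/u^2+\Psi)$.*

*(ii) Fix $r$, and suppose $g_0=\min\{u-1,\lceil d^{1/3}\rceil\}$ is at least $300\ln n$. Over all responses with $r$ pieces and upper threshold $u$,*
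$$\min_fT^*(f)=\tilde\Theta\Big(\frac{d^2}{u^2}+\frac{d^{3/2}}{\sqrt u}\Big).$$
*The linear gap of width $g_0$ attains this order.*

**Remark:** Suppose $n$ is polynomial in $d$, and ignore logarithms.

1. A stochastic gap can beat a noiseless threshold by a power of $d$. For $u=\sqrt d$, a linear gap with $d^{1/3}\le g\le d^{3/8}$ costs $d^{5/4}$ tests. The gap-free test and the Bernoulli gap each need at least $d^{3/2}$. The effect resembles dithering in quantized compressed sensing [12].
2. The guarantees of [7] do depend on (B). For $u\le d^{1/5}$ its schemes use at most $d^{7/5}$ tests, while every fixed design needs $d^{8/5}$, whatever the response.
3. For wide gaps the count of [7] can be improved even without (B). If $g\ge d^{1/3}$, then $\Phi\le4gd$, compared with $g^2d$.
4. For $g=0$, Theorem 2(a) raises the lower bound of [4] from $d^2/u^2$ to $d^2/u$.

Two questions are left open. For $300\ln n\le g<\min\{u/2,d^{1/3}\}$, Theorems 1 and 3 can differ by a factor of up to $\sqrt{u/g}$, besides logarithms. Also, we give no efficient decoder for Theorem 1.

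## II. Intuition

| Symbol | Meaning |
|---|---|
| $f,\ \Delta_j$ | The response and its increments |
| $T$ | The number of tests |
| $R,\ \gamma$ | The range and spacing of a chain of nested pools |
| $K$ | The number of chains in a family |
| $S_i,\ p_i$ | The pools that can tell two chosen items apart, and their densities |
| $H$ | The sum $\sum_i1/(p_i(1-p_i))$ |

The schemes of [7] rest on reference groups whose defective count lies where $f$ changes. Against a fixed design, an adversary can choose $\mathcal D$ so as to push these counts away from the gap.

We therefore use chains of nested pools, with expected counts running from below $u$ to above $u$. Pushing one pool out of the gap then brings another in. To spoil a chain, the adversary must shift all of it or create a large jump inside it. This is the intermediate-value idea behind Coppersmith's splitting systems [13]. We show that no $\mathcal D$ spoils many chains.

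For the lower bounds, we fix two items and choose the other $d-1$ defectives so as to hide which of the two is defective. Only about $Tu/d$ pools matter. We must keep their counts away from a few sensitive values, which is a plank problem in the sense of Bang [14].

The closest result we know is the strong polarization inequality [15], [16]: for any $M$ unit vectors $v_i$ in a real Hilbert space, some unit vector $x$ has $\sum_i\langle v_i,x\rangle^{-2}\le M^2$. We need an analogue in which $x$ is a probability distribution with no heavy atoms and the hyperplanes have arbitrary offsets. Lemma 9 provides one, with a logarithmic loss.

Its proof uses the product of the linear forms, a familiar device in polarization problems, together with a random walk. When a step has Cauchy distributed length, the logarithm of the distance to each hyperplane cannot fall in expectation. So we can move away from some hyperplanes without, on average, approaching the others.

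## III. Algorithm for Theorem 1

We call the scheme **TGT-LIN-FIX**. Its pools are drawn once, and we show that some draw works for all $\mathcal D$. Let $T_0=C_0\Phi(\ln n)^{3/2}$, where $C_0$ is a large constant.

**Encoder/Testing scheme:**

1. To build an *$(R,\gamma)$-chain*, give each item an independent label uniform on $[0,d]$. For $j=0,\dots,J=\lceil3R/\gamma\rceil$, pool $j$ consists of the items whose label is at most the *level* $u-2R+j\gamma$. An *$(R,\gamma)$-family* consists of $K=\lceil T_0\gamma/R\rceil$ independent chains. Write $\kappa=R^2/u$.
2. For the *main family*, let $R$ be the point of $[\sqrt{18u\ln n},\ \sqrt{ug}/4]$ nearest to
$$R^*=\max\{\sqrt{du}/g,\ (du/g)^{1/3}\},$$
and let $\gamma=\min\{g/4,R\}$.
3. For each power of two $\gamma$ with $g/4<\gamma\le\sqrt u/4$, add an *auxiliary family* with $\kappa=\max\{18\ln n,\min\{\gamma,u/\gamma^2\}\}$ and $R=\sqrt{u\kappa}$.
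4. Test every pool of every family.

**Decoder:** Output a $d$-set that maximizes the likelihood of the outcomes.

Since $u>g\ge300\ln n$, every family satisfies
$$18\ln n\le\kappa\le\gamma\le R\le u/4. \tag{1}$$
In particular, all levels lie in $[u/2,3u/2]$. A chain has at most $5R/\gamma$ pools, so a family has at most $10T_0$. There are $O(\ln d)$ families, which gives the stated number of tests.

## IV. Proof of Theorem 1

For $p,q\in[0,1]$, let
$$h(p,q)=\tfrac12(\sqrt p-\sqrt q)^2+\tfrac12(\sqrt{1-p}-\sqrt{1-q})^2 .$$
Let $\mathsf H(\mathcal D,\mathcal D')$ be the sum of $h(f(|S\cap\mathcal D|),f(|S\cap\mathcal D'|))$ over all pools $S$. The two outcome distributions have Bhattacharyya coefficient $\prod_S(1-h)$. This gives two standard bounds:
$$\Pr_{\mathcal D}(\mathcal D'\text{ is at least as likely as }\mathcal D)\le e^{-\mathsf H},\qquad \text{total variation distance}\le\sqrt{2\mathsf H}. \tag{2}$$

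**Definition 1.** A chain is *regular* for $\mathcal D$ if one of its pools has a defective count in $(u-4\gamma,u-\gamma]$.

**Lemma 5.** *For a given family, the following holds with probability at least $1-n^{-d}$. For every $\mathcal D$, at most $12d\ln n/\kappa$ chains are not regular.*

*Proof.* Fix $\mathcal D$ and a chain. The count of a pool is binomial, with mean equal to its level. By (1) and the Chernoff bounds, each of the following $J+2$ events has probability at most $e^{-\kappa/3}$:

- the first count exceeds $u-R$;
- the last count is below $u$;
- a given pair of consecutive counts differs by more than $3\gamma$.

If none occurs, the last pool with count at most $u-\gamma$ witnesses regularity.

Since $K(J+2)\le n^2\le e^{\kappa/6}$, the probability that at least $m$ chains are not regular is at most $e^{-\kappa m/6}$. Take $m=\lceil12d\ln n/\kappa\rceil$ and sum over the at most $n^d$ sets $\mathcal D$. ∎

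For $1\le k\le d$, put
$$\lambda=ku/d,\qquad\pi_k=\min\{1,\lambda\},\qquad\sigma_k=\max\{1,\sqrt{\lambda/\lambda_0}\},$$
where $\lambda_0\ge1$ is a large constant. Then $\pi_k\sigma_k^2\ge\lambda/\lambda_0$ and $\sigma_k\le\sqrt u$.

**Definition 2.** Let $|\mathcal D\setminus\mathcal D'|=k$. A chain *separates* $(\mathcal D,\mathcal D')$ if each of its pools contains at least $\sigma_k$ more items of $\mathcal D'$ than of $\mathcal D$. This depends only on the $k$-sets $E=\mathcal D\setminus\mathcal D'$ and $E'=\mathcal D'\setminus\mathcal D$.

**Lemma 6.** *A chain separates $(\mathcal D,\mathcal D')$ with probability at least $c_1\pi_k$, for an absolute constant $c_1>0$.*

*Proof.* Suppose $\lambda<\lambda_0$. It suffices that one label in $E'$ is at most $u/2$ and the other $2k-1$ labels in $E\cup E'$ exceed $2u$. This has probability
$$\frac\lambda2\Big(1-\frac{2u}d\Big)^{2k-1}\ge\frac\lambda2e^{-5\lambda_0}.$$

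Suppose $\lambda\ge\lambda_0$. Match $E$ with $E'$, and condition on the unordered labels $\alpha_j<\beta_j$ of each pair. The difference of the counts at level $t$ is
$$\sum_j\varepsilon_j\big(\mathbf 1[\alpha_j\le t]-\mathbf 1[\beta_j\le t]\big),$$
where the $\varepsilon_j$ are independent uniform signs.

Call a pair *full* if $\alpha_j\le u/2$ and $\beta_j>2u$. The expected number of full pairs is at least $0.8\lambda$. The expected number of pairs with $\alpha_j\le2u$ is at most $4\lambda$. By the Chernoff and Markov bounds, with probability at least $1/2$ these numbers are at least $\lambda/2$ and at most $16\lambda$, respectively. Assume so.

For $t\le2u$, the pairs that are not full contribute the difference of two simple random walks, each with at most $16\lambda$ steps. By Kolmogorov's inequality, both walks stay within $8\sqrt\lambda$ of zero with probability at least $1/2$. Independently, the full pairs contribute the same sum at every level. For large $\lambda_0$, the central limit theorem shows that this sum is at least $17\sqrt\lambda$ with probability at least $c$. The difference is then at least $\sqrt\lambda\ge\sigma_k$ at every level. ∎

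**Lemma 7.** *Let $C_1=48/c_1$, and let $C_0$ be large enough. For each $k$ there are a family and a number $\eta\in(0,1]$ with two properties. First, whenever $|\mathcal D\setminus\mathcal D'|=k$, each chain of the family that is regular for $\mathcal D$ and separates $(\mathcal D,\mathcal D')$ contributes at least $\eta$ to $\mathsf H(\mathcal D,\mathcal D')$. Second,*
$$K\pi_k\eta\ge C_1k\ln n,\qquad K\pi_k\kappa\ge C_1d\ln n. \tag{3}$$

*Proof.* Write $\sigma=\sigma_k$. A regular chain has a pool with $u-x$ items of $\mathcal D$, where $\gamma\le x<4\gamma$.

*Case $\sigma\le2g$.* Use the main family, so that $\sigma/8\le\gamma\le g/4$. The pool is negative with probability $x/(g+1)$ under $\mathcal D$, and with probability at most $(x-\sigma/8)/(g+1)$ under $\mathcal D'$. Its contribution is at least $(\sigma/8)^2/(8x(g+1))$, so we may take $\eta=c\sigma^2/(g\gamma)$.

Since $K\ge T_0\gamma/R$, $\pi_k\sigma^2\ge\lambda/\lambda_0$ and $\pi_k\ge u/d$, we have
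$$K\pi_k\eta\ge\frac{cT_0ku}{Rgd},\qquad K\pi_k\kappa\ge\frac{T_0\gamma R}{d}.$$
Hence (3) holds if
$$T_0\ge C\ln n\,\Big(\frac{Rgd}u+\frac{d^2}{Rg}+\frac{d^2}{R^2}\Big).$$
As $R\le\max\{R^*,\sqrt{18u\ln n}\}$, the first term is at most $\Psi\sqrt{18\ln n}$. As $R\ge\min\{R^*,\sqrt{ug}/4\}$, the second is at most $\Psi+4d^2/(g^{3/2}\sqrt u)$ and the third is at most $\Psi+16d^2/(ug)$. Because $g\le u$, all three are $O(\Phi\sqrt{\ln n})$.

*Case $\sigma>2g$.* Now $\pi_k=1$ and $k=\lambda_0\sigma^2d/u$. Use the auxiliary family with $\sigma/8<\gamma\le\sigma/4$. The pool is surely positive under $\mathcal D'$. Under $\mathcal D$ it is negative with probability at least $\min\{1,\gamma/(g+1)\}\ge1/5$. Take $\eta=1/10$.

Since $k\le64\lambda_0\gamma^2d/u$, condition (3) holds if
$$T_0\ge Cd\ln n\,\Big(\gamma\sqrt{\kappa/u}+\frac{\sqrt{u/\kappa}}{\gamma}\Big).$$
By the choice of $\kappa$, the first term in the bracket is at most $\sqrt{18\ln n}$ and the second is at most $1+8\sqrt u/g^{3/2}$. Both $d$ and $d\sqrt u/g^{3/2}$ are at most $\Phi$, so the condition holds. ∎

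**Proof of Theorem 1:** For each $k$, use the family given by Lemma 7. Fix $E,E'$. By Lemma 6, the Chernoff bound and (3), fewer than $c_1K\pi_k/2$ chains separate with probability at most $e^{-c_1K\pi_k/8}\le n^{-6k}$.

There are at most $n^{2k}$ pairs $(E,E')$. So some draw of the pools has at least $c_1K\pi_k/2$ separating chains for all $k,E,E'$, and satisfies Lemma 5 for all families. Fix this draw.

By (3), at most $c_1K\pi_k/4$ chains of the family are not regular for any given $\mathcal D$. Therefore, whenever $|\mathcal D\setminus\mathcal D'|=k$,
$$\mathsf H(\mathcal D,\mathcal D')\ge c_1K\pi_k\eta/4\ge12k\ln n .$$
By (2), the error probability for every $\mathcal D$ is at most $\sum_{k\ge1}n^{2k}n^{-12k}\le1/n$. ∎

## V. Proofs of Theorems 2 and 3

A design for $n$ items restricts to a design for fewer items, so we take $n=d^5$. We may assume $T\le d^2$, since otherwise all the bounds hold. Write $L=\ln d$ and $h_j=h(f(j),f(j+1))$. If $\Delta_j=0$ then $h_j=0$, and otherwise
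$$h_j\le\frac{\Delta_j^2}2\Big(\frac1{f(j+1)}+\frac1{1-f(j)}\Big)\le\Delta_j. \tag{4}$$

### A. Hiding one item

**Lemma 8.** *Suppose a design with $T$ tests errs with probability at most $1/3$ for every $\mathcal D$. Then there are a set $U\subseteq\mathcal N$ with $|U|\ge n/2$, an integer $b\in[d/3,d/2]$, sets $S_1,\dots,S_N\subseteq U$ of densities $p_i=|S_i|/|U|\in(0,1)$, and integers $o_i\ge0$, such that*
$$N\le\frac{400TuL}d,\qquad\sum_i\frac1{p_i(1-p_i)}\le24T, \tag{5}$$
*and every $b$-set $B\subseteq U$ satisfies*
$$\sum_ih_{o_i+|B\cap S_i|}\ge\frac1{18}. \tag{6}$$

*Proof.* The average over items $z$ of $\sum_{S\ni z}n/|S|$ is at most $T$. Choose two items $x,y$ for which this sum is at most $2T$. Consider only the pools containing exactly one of them. These satisfy $\sum n/|S|\le4T$, so each has at least $d^3/4$ items.

Call such a pool *large* if $|S|/n\ge\min\{1/2,100uL/d\}$. A random $\lfloor d/2\rfloor$-subset of $\mathcal N\setminus\{x,y\}$ meets a large pool in at least $\max\{2u,45L\}$ items on average. By the Chernoff bound, which also holds for sampling without replacement, it meets the pool in fewer than $u$ items with probability at most $d^{-5}$. So some such subset $B_0$ meets every large pool in at least $u$ items.

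Put $U=\mathcal N\setminus(B_0\cup\{x,y\})$ and $b=d-1-|B_0|$. For the $i$-th pool $S$ that is not large, put $S_i=S\cap U$ and $o_i=|S\cap B_0|$. Then $|S|/(2n)\le p_i\le2/3$, and (5) follows from $\sum n/|S|\le4T$.

The left side of (6) equals $\mathsf H(B_0\cup B\cup\{x\},\,B_0\cup B\cup\{y\})$. The outcome distributions of these two sets have total variation distance at least $1/3$. So (2) gives (6). ∎

### B. A plank lemma for distributions

**Lemma 9.** *There is an absolute constant $\Lambda_0$ such that the following holds. Let $S_1,\dots,S_M$ be subsets of a finite set $U$, not necessarily distinct, with densities $p_i\in(0,1)$. Let $\tau_1,\dots,\tau_M$ be real numbers. Put $H_i=1/(p_i(1-p_i))$ and $H=\sum_iH_i$, and let*
$$\Lambda\ge\max\{\Lambda_0,\ \ln(10|U|),\ \ln H\},\qquad\delta=\frac{10^{-4}}{\sqrt{\Lambda^3MH}} .$$
*Then there is a probability distribution $w$ on $U$, with $\max_zw(z)\le3H/|U|$, such that for every $m\le M$ the $m$-th smallest of the numbers $|w(S_i)-\tau_i|$ is at least $\delta\sqrt m$.*

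*Proof.* Move each $\tau_i$ by at most $\delta$ so that $|p_i-\tau_i|\ge\delta$. It now suffices to obtain the bound $2\delta\sqrt m$.

Inner products and the norm $\|\cdot\|$ refer to the uniform probability measure on $U$. Put $\varphi_i=H_i(\mathbf 1_{S_i}-p_i)$. Then
$$\langle\varphi_i,1\rangle=0,\qquad\langle\varphi_i,\mathbf 1_{S_i}\rangle=1,\qquad\|\varphi_i\|^2=H_i,\qquad\|\varphi_i\|_\infty\le H_i .$$

*The walk.* Start from the function $v\equiv1$, and write $y_i=\langle v,\mathbf 1_{S_i}\rangle-\tau_i$. Call $v$ *good* if, for every $m$, the $m$-th smallest $|y_i|$ is at least $2\delta\sqrt m$.

Perform $Q=\lceil e^{2\Lambda}\rceil$ rounds. If $v$ is good, let $A=\emptyset$. Otherwise, choose a nonempty index set $A$ with $|y_i|<2\delta\sqrt{|A|}$ for all $i\in A$. Draw independent uniform signs $\varepsilon_i$ and an independent standard Cauchy variable $t$. Set
$$a=2\delta\sqrt{|A|}\sum_{i\in A}\varepsilon_i\varphi_i,\qquad X=ta,\qquad v\leftarrow v+X+\Lambda\big(X^2-\|X\|^2\big).$$
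The mean of $v$ stays equal to $1$, and a good $v$ never changes. A subscript $\nu$ will indicate the round.

*Step 1: each index is used few times.* For $\zeta\in\mathbb C$, the Poisson formula for the half-plane gives
$$\mathbb E\ln|t-\zeta|=\tfrac12\ln\big((\operatorname{Re}\zeta)^2+(1+|\operatorname{Im}\zeta|)^2\big)\ge\tfrac12\ln(1+|\zeta|^2).$$
So a polynomial $q$ of degree at most two with $q(0)\ne0$ satisfies
$$\mathbb E\ln\Big|\frac{q(t)}{q(0)}\Big|\ge\frac12\sum_{\text{roots }\zeta}\ln(1+|\zeta|^{-2})\ge0. \tag{7}$$
If $|q'(0)|\ge|q(0)|$, some root has $|\zeta|\le2$. The left side of (7) is then at least $\frac12\ln\frac54>\frac1{10}$.

Given the past and the signs, the new value of $y_i$ is such a polynomial in $t$. It has $q(0)=y_i$, which is almost surely nonzero, and $q'(0)=\langle a,\mathbf 1_{S_i}\rangle$. For $i\in A$,
$$q'(0)=2\delta\sqrt{|A|}\,\big(\varepsilon_i+\text{terms independent of }\varepsilon_i\big),$$
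so $|q'(0)|\ge|y_i|$ with probability at least $1/2$. Thus the conditional expected increase of $\ln|y_i|$ is always nonnegative, and is at least $1/20$ when $i\in A$.

Let $n_i$ be the number of rounds with $i\in A$, and let $Z=\max_\nu|t_\nu|$. Since $\|a\|\le2\delta M\sqrt H\le\sqrt M$, the value $y_i$ moves by at most $Q\Lambda M(1+Z)^2$ in total. Since $\Pr(Z>x)\le Q/x$, we have $\mathbb E\ln(1+Z)\le1+\ln(1+Q)$. For large $\Lambda_0$ we also have $M\le e^\Lambda$ and $1/\delta\le e^{2\Lambda}$. Therefore
$$\frac{\mathbb En_i}{20}\le\mathbb E\ln\Big|\frac{y_i^{\rm final}}{y_i^{\rm initial}}\Big|\le\mathbb E\ln\Big(1+\frac{Q\Lambda M(1+Z)^2}\delta\Big)\le10\Lambda. \tag{8}$$
The same upper bound, together with (7), shows inductively that $\ln|y_i|$ is integrable in every round.

If the final $v$ is not good, then $\sum_in_i\ge Q$. By (8), this has probability at most $200\Lambda M/Q\le1/10$.

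*Step 2: the walk is short.* Averaging over the signs gives $\mathbb E[\|a\|^2\mid A]=4\delta^2|A|\sum_{i\in A}H_i$. By Cauchy–Schwarz and (8),
$$\mathbb E\sum_\nu\|a_\nu\|\le2\delta\Big(\sum_i\mathbb En_i\Big)^{1/2}\Big(\sum_iH_i\,\mathbb En_i\Big)^{1/2}\le\frac{0.04}{\sqrt\Lambda}.$$
Also,
$$\mathbb E\sum_\nu\|a_\nu\|_\infty\le2\delta\sqrt M\sum_iH_i\,\mathbb En_i\le0.04\sqrt{H/\Lambda}.$$

A standard Cauchy variable satisfies $\mathbb E\min\{1,\alpha^2t^2\}\le2\alpha$ for $\alpha\ge0$. Hence, if each $\alpha_\nu\ge0$ is independent of $t_\nu$,
$$\Pr\Big(\sum_\nu\alpha_\nu^2t_\nu^2\ge1\Big)\le2\,\mathbb E\sum_\nu\alpha_\nu .$$
Apply this with $\alpha_\nu=\sqrt{2\Lambda}\,\|a_\nu\|$, and again with $\alpha_\nu=\sqrt{\Lambda/H}\,\|a_\nu\|_\infty$. Except with probability at most $1/5$,
$$\Lambda\sum_\nu\|X_\nu\|^2\le\frac12\qquad\text{and}\qquad\Lambda\sum_\nu\|X_\nu\|_\infty^2\le H. \tag{9}$$

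*Step 3: the result is a density.* We use the exponential supermartingale for conditionally symmetric increments [17]. Given the past, $a_\nu$ and $|t_\nu|$, the sign of $t_\nu$ is uniform. Since $\cosh x\le e^{x^2/2}$, for each item $z$ and either sign,
$$\mathbb E\exp\Big(\pm2\Lambda\sum_\nu X_\nu(z)-2\Lambda^2\sum_\nu X_\nu(z)^2\Big)\le1 .$$
By Markov's inequality, except with probability at most $2|U|e^{-\Lambda}\le1/5$, every $z$ satisfies
$$\Big|\sum_\nu X_\nu(z)\Big|\le\frac12+\Lambda\sum_\nu X_\nu(z)^2. \tag{10}$$

So with probability at least $1/2$, the final $v$ is good and both (9) and (10) hold. We have
$$v(z)=1+\sum_\nu X_\nu(z)+\Lambda\sum_\nu X_\nu(z)^2-\Lambda\sum_\nu\|X_\nu\|^2 .$$
Thus $0\le v(z)\le\frac32+2H\le3H$, and $w=v/|U|$ is the required distribution. ∎

### C. General responses

Part (a) uses a statement of the same kind as the splitting bound of [6]. Its proof adapts the permanent lemma of the polynomial method [18].

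**Lemma 10.** *Let $M\le b\le|U|/2$. Suppose each of $S_1,\dots,S_M\subseteq U$, and each of their complements, has more than $2M^2$ items. Then for any reals $\tau_i$, some $b$-set $B\subseteq U$ has $|B\cap S_i|\ne\tau_i$ for all $i$.*

*Proof.* Let $\chi_z\in\{0,1\}^M$ record which sets contain $z$. For $V\subseteq U$, let $W(V)$ be the real span of the differences $\chi_z-\chi_{z'}$ with $z,z'\in V$.

Start with $V=U$. While deleting at most $2M$ items can lower $\dim W(V)$, delete them. At most $2M^2$ items are deleted in all. So the final $V$ meets every $S_i$ and every complement, and no coordinate vanishes identically on $W=W(V)$.

The product of the coordinates is therefore nonzero at some $e\in W$. The permanent $\operatorname{per}(e,\dots,e)$ is $M!$ times this product, so the permanent is a nonzero multilinear form on $W^M$.

Choose disjoint pairs $(z_j,z_j')$ in $V$ one at a time, and put $e_j=\chi_{z_j}-\chi_{z'_j}$. At each stage the differences of unused items still span $W$. So we can keep the form $\operatorname{per}(e_1,\dots,e_j,\cdot,\dots,\cdot)$ nonzero, and finish with $\operatorname{per}(e_1,\dots,e_M)\ne0$.

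Fix $b-M$ further items. For $\xi\in\{0,1\}^M$, form $B_\xi$ by adding $z_j$ when $\xi_j=1$ and $z_j'$ when $\xi_j=0$. The product $\prod_i(|B_\xi\cap S_i|-\tau_i)$ is a product of $M$ affine functions of $\xi$. Its coefficient of $\xi_1\cdots\xi_M$ is $\operatorname{per}(e_1,\dots,e_M)$, and every other monomial omits a variable. So its alternating sum over $\{0,1\}^M$ is nonzero, and some $B_\xi$ works. ∎

**Lemma 11.** *If $f$ has $r$ pieces, there is a nonempty set $\Gamma$ of at most $10rL$ integers such that, for all $j$,*
$$h_j\le d^{-3}+4\sum_{\tau\in\Gamma}(1+|j-\tau|)^{-2}.$$

*Proof.* If $\Delta_j\le d^{-3}$, use (4). Within one piece, the remaining indices form at most $3\log_2d+1$ intervals, on each of which the increments differ by at most a factor of two. Let $\Gamma$ consist of the endpoints of all these intervals. It is nonempty because some $\Delta_j\ge1/u$.

For $j$ in such an interval $[\alpha,\beta]$,
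$$f(j+1)\ge(1+j-\alpha)\Delta_j/2,\qquad1-f(j)\ge(1+\beta-j)\Delta_j/2 .$$
The first inequality gives $\Delta_j^2/f(j+1)\le4f(j+1)/(1+j-\alpha)^2\le4/(1+j-\alpha)^2$. The second gives $\Delta_j^2/(1-f(j))\le4/(1+\beta-j)^2$. Substitute these into (4). ∎

We also use the Gram–Schmidt walk theorem of Bansal, Dadush, Garg and Lovett [19], in the following form.

> Given vectors $V_z$ of Euclidean norm at most $1$ and numbers $\xi_z\in[0,1]$, there are random $\xi'_z\in\{0,1\}$ such that, for all $x>0$, each coordinate of $\sum_z(\xi_z'-\xi_z)V_z$ exceeds $x$ in absolute value with probability at most $2e^{-cx^2}$.

**Proof of Theorem 2:** Take the objects of Lemma 8.

(a) By (5), every $S_i$ and every complement has at least $|U|/(24T)>2d^2$ items. Suppose $sN\le b$. Apply Lemma 10 to $s$ copies of each $S_i$, with targets $j-o_i$ for the $s$ values of $j$ with $\Delta_j\neq0$. The resulting $B$ makes the left side of (6) zero, a contradiction. So $sN>d/3$, and (5) gives the bound.

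(b) Suppose $T\le c_2d^{3/2}/(r\sqrt u\,L^4)$ for a small constant $c_2$. Apply Lemma 9 with one copy of $S_i$ for each $\tau\in\Gamma$, with target $(\tau-o_i)/b$. Here $M=N|\Gamma|$ and $M\le H\le240rLT\le d^2$, so we may take $\Lambda=6L$. By (5),
$$G:=b\delta\ge\frac{c\,d^{3/2}}{rL^3T\sqrt u}\ge\frac{cL}{c_2}.$$
Put $Y_{i,\tau}=o_i+b\,w(S_i)-\tau$. The $m$-th smallest $|Y_{i,\tau}|$ is at least $G\sqrt m$. Hence
$$|Y_{i,\tau}|\ge G,\qquad\sum_{i,\tau}Y_{i,\tau}^{-2}\le\frac{1+\ln M}{G^2}\le\frac{3L}{G^2}.$$

The numbers $\xi_z=b\,w(z)\le3bH/|U|$ lie in $[0,1]$. Let $V_z$ have one coordinate equal to $1/\sqrt2$ and, for each $(i,\tau)$, the coordinate
$$\frac{G\,\mathbf 1[z\in S_i]}{\sqrt{6L}\;Y_{i,\tau}} .$$
These vectors have norm at most $1$. By [19] and a union bound over the $M+1$ coordinates, some $B'\subseteq U$ satisfies
$$\big||B'|-b\big|\le C\sqrt L,\qquad\big||B'\cap S_i|-b\,w(S_i)\big|\le\frac{CL}G|Y_{i,\tau}|\quad\text{for all }i,\tau.$$
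For small $c_2$, these errors are at most $G/4$ and $|Y_{i,\tau}|/4$, respectively.

Add or remove at most $G/4$ items to get a $b$-set $B$. Then $\big|o_i+|B\cap S_i|-\tau\big|\ge|Y_{i,\tau}|/2$ for all $i,\tau$. By Lemma 11,
$$\sum_ih_{o_i+|B\cap S_i|}\le Nd^{-3}+\frac{48L}{G^2}<\frac1{18},$$
which contradicts (6). ∎

### D. The linear gap

**Proof of Theorem 3:** The linear gap has $s=g+1$ and $r=1$. So Theorem 2 supplies the terms $d^2/(ug)$ and $d^{3/2}/\sqrt u$.

For the other two terms, take the objects of Lemma 8 and let $\Gamma=\{l,u-1\}$. By (4),
$$h_j\le\frac1{2g}\sum_{\tau\in\Gamma}\frac1{1+|j-\tau|}.$$
Let $w$ be any distribution on $U$ with $\max_zw(z)\le288d^{-3}$, and draw $b$ items independently from $w$. They are distinct with probability at least $1/2$. Let $Z_i$ be $o_i$ plus the number of draws in $S_i$. This is a shifted binomial variable taking at most $d$ values. By (6),
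$$\sum_i\sum_{\tau\in\Gamma}\mathbb E\frac1{1+|Z_i-\tau|}\ge\frac g{18}. \tag{11}$$
We apply (11) to two distributions. In both cases we use that $1/(1+|j-\tau|)$ sums to at most $CL$ over any $d$ integers $j$.

First let $w$ be uniform. Each value of $Z_i$ has probability at most $C/\sqrt{bp_i(1-p_i)}$. By (11), Cauchy–Schwarz and (5),
$$g\le CL\sqrt{NT/b}\le CL^{3/2}\,T\sqrt u/d .$$
Thus $T\ge cL^{-3/2}gd/\sqrt u$.

Next take $w$ from Lemma 9, applied to the $M=2N$ targets $(\tau-o_i)/b$ with $\Lambda=6L$. Here $H\le48T$, so $\max_zw(z)\le288d^{-3}$. Put $Y_{i,\tau}=\mathbb EZ_i-\tau$. The $m$-th smallest $|Y_{i,\tau}|$ is at least $G\sqrt m$, where
$$G=b\delta\ge\frac{c\,d^{3/2}}{L^2T\sqrt u}.$$

The variable $Z_i$ is unimodal, with a mode $j_0$ within $1$ of its mean. So $\Pr(Z_i=j)\le1/(1+|j-j_0|)$, and this is at most $2/|Y_{i,\tau}|$ whenever $|j-\tau|\le|Y_{i,\tau}|/2$. These values of $j$ contribute at most $CL/|Y_{i,\tau}|$ to the expectation in (11). The other values contribute at most $2/|Y_{i,\tau}|$. Hence
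$$g\le CL\sum_{m=1}^{2N}\frac1{G\sqrt m}\le\frac{CL\sqrt N}G\le\frac{CL^{7/2}\,T^{3/2}u}{d^2}.$$
Thus $T\ge cL^{-7/3}d^{4/3}(g/u)^{2/3}$. Averaging the four lower bounds proves the theorem. ∎

**Proof of Corollary 4:** (i) The term $d^2/(g^{3/2}\sqrt u)$ is at most $3d^2/u^2$ if $g\ge u/2$, and at most $d^{3/2}/\sqrt u$ if $g\ge d^{1/3}$. Also $d^2/(ug)\ge d^2/u^2$. Apply Theorems 1 and 3.

(ii) The lower bound is Theorem 2 with $s\le u$. For the upper bound, the width $g_0$ meets the conditions of (i). It also satisfies $g_0^4\le8du$ and $g_0\le2\sqrt d$, so $\Psi=O(d^{3/2}/\sqrt u)$. ∎
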